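# Distribution-free estimation of misclassification probability for the Euclidean distance classifier with many classes and few observations per class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Seo and Hyodo [17] estimated the misclassification probability of the multi-class Euclidean distance classifier by a normal approximation, for a fixed number of classes and large samples. We ask how accurate any estimator can be when there are $q$ classes with $n$ observations each, and the distributions and the dimension are arbitrary. The target is the misclassification probability conditional on the training data, averaged over the classes. For each $\eta\in(0,1)$ we construct an estimator whose mean squared error is at most $C_\eta(q^{-1+\eta}+e^{-c_\eta n})$. For $n\ge3$, no estimator has worst-case mean squared error below $c\{(nq)^{-1}+16^{-n}\}$. Thus a sample size of order $\log q$ per class is necessary and sufficient for the rate $q^{-1+\eta}$. Cross-validation has worst-case mean squared error at least $10^{-4}$ for all $n\ge3$ and $q\ge2$. The main step shows that the distribution function of a second-order $U$-statistic of $n$ observations can be estimated from $n-1$ observations with exponentially small bias, uniformly over kernels and distributions. The construction is theoretical and its constants are large.

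*AMS 2010 Mathematics Subject Classification.* 62H30, 62G05, 62C20.

*Key words and phrases.* Bias reduction, cross-validation, Euclidean distance-based classifier, minimax risk, multi-class classification, $U$-statistic.

## §1. Introduction

Let $P_1,\dots,P_q$, $q\ge2$, be distributions on $\mathbb R^p$. From each $P_k$ we have an independent random sample $X_{k1},\dots,X_{kn_k}$ with mean $\overline X_k$ and unbiased sample covariance matrix $S_k$. Put $n=\min_k n_k\ge2$. The Euclidean distance classifier of Aoshima and Yata [1] allocates $x$ to the class with the smallest score

$$
D_k(x)=\|x-\overline X_k\|^2-\frac{\operatorname{tr}(S_k)}{n_k}
=\binom{n_k}{2}^{-1}\sum_{s<t}(x-X_{ks})^\top(x-X_{kt}). \tag{1.1}
$$

Counting ties as errors, the trained rule has the misclassification probabilities

$$
L_k=P_k\Big\{x:\ D_k(x)\ge\min_{j\ne k}D_j(x)\Big\},\qquad L=\frac1q\sum_{k=1}^qL_k .
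$$

We study the estimation of $L$ from the training data alone.

Watanabe et al. [16] estimated $e_k=\mathrm E(L_k)$ for two classes. Watanabe, Seo and Hyodo [17] treated a fixed number of classes by proving joint asymptotic normality of the differences $D_j-D_k$. Their estimator had smaller mean squared error (MSE) than cross-validation in simulations. Its justification requires growing sample sizes, a linear model with independent components, and covariance matrices without strong spikes. For spiked models, Aoshima and Yata [2] modified the classifier by transforming the data.

The same problem arises for nearest-centroid rules in few-shot classification, where $n$ is small. Shimabucoro et al. [14] found the usual error estimators unreliable there, and Bendou et al. [3] proposed an estimator based on a normal model. Zheng et al. [18] studied rules that score each class separately and predicted their accuracy on additional classes, using test data.

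The standard distribution-free bounds for cross-validation, beginning with Rogers and Wagner [13] and Devroye and Wagner [4], require the rule to be stable when an observation is deleted. Nachum et al. [12] gave lower bounds for cross-validation. Gastpar et al. [7] and Feldman et al. [6] considered arbitrary estimators and showed that the error of some rules cannot be estimated uniformly consistently. The positive results in [6] use deletion stability, small VC dimension or small mutual information with the sample. None of these is available for (1.1) under arbitrary distributions in arbitrary dimension.

The multi-class setting raises a question that has no counterpart for two classes. When $q$ is large, the total sample is large even if every class is small, and one new test observation per class would estimate $L$ with MSE at most $1/(4q)$. Can the training data do nearly as well? Averaging over classes reduces variance but need not reduce bias. The event defining $e_k$ involves $n_k+1$ observations from $P_k$, and only $n_k$ are available. To keep a bias of order $1/n$ below $q^{-1/2}$, one would need $n$ to be of order at least $\sqrt q$.

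We show that order $\log q$ is enough, apart from an arbitrarily small loss in the exponent. For $n_1=\dots=n_q=n$, let

$$
\mathcal M(n,q,p)=\inf_{\widehat L}\ \sup_{P_1,\dots,P_q}\mathrm E(\widehat L-L)^2 ,
$$

where the supremum is over all distributions on $\mathbb R^p$. For all $n\ge3$, $q\ge2$, $p\ge1$ and $\eta\in(0,1)$, we prove

$$
c\Big(\frac1{nq}+16^{-n}\Big)\ \le\ \mathcal M(n,q,p)\ \le\ C_\eta\Big(\frac1{q^{1-\eta}}+e^{-c_\eta n}\Big). \tag{1.2}
$$

Here $c>0$ is absolute, and $c_\eta,C_\eta>0$ depend only on $\eta$. No moment, eigenvalue or smoothness condition is imposed, and the classes need have nothing in common. In particular, if $n/\log q\to\infty$ and $n=q^{o(1)}$, then the minimax MSE is $(nq)^{-1+o(1)}$. This is the exponent attained by an independent test sample as large as the training sample.

Section 2 constructs the estimator and proves the upper bound, for a larger family of classifiers. Section 3 proves the lower bound and shows that cross-validation is not uniformly consistent. Section 4 gives concluding remarks.

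## §2. Main result

### 2.1. Statistical model and pairwise scores

We assume only that all observations are independent and that $X_{ks}\sim P_k$. In this section the scores may be any functions of the form

$$
D_k(x)=\sum_{1\le s<t\le n_k}h_k(x;X_{ks},X_{kt}), \tag{2.1}
$$

where $h_k$ is a known real measurable function, symmetric in its last two arguments. The quantities $L_k$ and $L$ are defined as before.

The score (1.1) has this form. A sum over single observations can also be written as a sum over pairs. Hence (2.1) includes the uncorrected nearest-centroid rule, its versions in a fixed reproducing kernel Hilbert space, and kernel density rules with a fixed bandwidth.

For fixed $x$, the score (2.1) is a multiple of a second-order $U$-statistic. If one observation serves as the test point $x$, we must estimate the distribution of this statistic with one observation missing.

### 2.2. Exponentially small bias with one observation missing

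In this subsection $Y_1,Y_2,\dots$ are iid with an arbitrary distribution $P$ on a measurable space, and $h$ is an arbitrary real symmetric measurable kernel. For a given $r$, we observe

$$
\boldsymbol h=\big(h(Y_s,Y_t)\big)_{1\le s<t\le r-1}
$$

and are interested in the distribution of

$$
\Sigma_r=\sum_{1\le s<t\le r}h(Y_s,Y_t).
$$

We first treat the characteristic function. The missing observation will be replaced by observations that have already been used, and the resulting bias will be reduced by an $m$-fold difference. Such differences are familiar from the iterated bootstrap and Taylor corrections; see Jiao et al. [9].

The difficulty is that a reused observation interacts with its own first occurrence, so it does not behave like a new observation. We resolve this by a dichotomy. If enough pairs of subsamples have nearly the same effect on a new observation, one subsample can stand in for the other, which is then free for reuse. Otherwise the contribution to the characteristic function is exponentially small. The cost of selecting the pair is controlled as in the max-information bounds of Dwork et al. [5]. The second case uses a double sample, in the manner of Vapnik and Chervonenkis [15].

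**Lemma 1.** *For each $b\ge1$ there are an integer $K\ge3$ and a constant $C$ with the following property. For every integer $m\ge1$ and $r=Km$, there is a function $\varphi:\mathbb R^{\binom{r-1}2}\to\mathbb C$, $2\pi$-periodic in each variable, such that $|\varphi|\le2^m$, its Lipschitz constant for the maximum norm is at most $e^{Cm}$, and*

$$
\big|\mathrm E\varphi(\boldsymbol h)-\mathrm Ee^{i\Sigma_r}\big|\le Ce^{-bm}\qquad\text{for all }P\text{ and }h.
$$

*Proof.* Constants $C$ depend only on $b$. Set

$$
\varepsilon=\frac{e^{-18b}}{64},\quad \kappa=\Big\lceil\frac{5b}{\varepsilon^2}\Big\rceil,\quad N=8\kappa m,\quad r=3N,\quad \vartheta=e^{-8bm}.
$$

Thus $K=24\kappa$. Inner products and norms are those of $L^2(P)$ or of its product spaces.

*Step 1: Construction.* Let $W=\{1,\dots,N\}$ and $V=\{N+1,\dots,2N\}$. Put $z(x,y)=e^{ih(x,y)}$ and, for $I\subset W\cup V$,

$$
z_I(y)=\prod_{s\in I}z(Y_s,y).
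$$

Also put

$$
\Phi=\prod_{s<t\le2N}z(Y_s,Y_t),\qquad F(y_1,\dots,y_N)=\prod_{s<t\le N}z(y_s,y_t).
$$

Let $g=z_{W\cup V}$, and let $\nu_0=gP$ be the complex measure with density $g$. Then

$$
Z:=\mathrm E\big(e^{i\Sigma_r}\mid Y_1,\dots,Y_{2N}\big)=\Phi\int F\,d\nu_0^{\otimes N}.
$$

For each of the $4^N$ pairs $\omega=(U,U')$ of subsets of $V$, write $R=U\setminus U'$ and $R'=U'\setminus U$, and define

$$
\gamma_\omega=\langle z_U,z_{U'}\rangle=\int z_R\overline{z_{R'}}\,dP,\qquad
\widehat\gamma_\omega=\frac1N\sum_{s\in W}z_R(Y_s)\overline{z_{R'}(Y_s)},
$$

$$
g_\omega=z_{(W\cup V)\setminus R}\;z_{R'}.
$$

We have $g=g_\omega z_R\overline{z_{R'}}$, and $g_\omega$ does not involve the observations indexed by $R$.

Call $\omega$ *admissible* if $|R|\ge\kappa m$. For admissible $\omega$, fix disjoint subsets $R_1,\dots,R_m$ of $R$, each of size $\kappa$, depending only on $\omega$. Let $\widehat P_j$ be the empirical distribution of $(Y_s)_{s\in R_j}$, and put

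$$
\nu_j=\widehat\gamma_\omega\,g_\omega\widehat P_j\quad(1\le j\le m),\qquad
\mu_l=g(Y_{2N+l})\,\delta_{Y_{2N+l}}\quad(1\le l\le N-1).
$$

All these measures have total variation at most one. Define

$$
H_\omega=\Phi\sum_{\emptyset\ne S\subset\{1,\dots,m\}}(-1)^{|S|+1}
\int F\,d\Big(\bigotimes_{j\in S}\nu_j\otimes\bigotimes_{l=1}^{N-|S|}\mu_l\Big). \tag{2.2}
$$

Let $\chi$ equal $0$ on $[0,1-6\varepsilon]$, equal $1$ on $[1-5\varepsilon,1]$, and be linear in between. Put $w_\omega=\chi(|\widehat\gamma_\omega|)$ for admissible $\omega$, and $w_\omega=H_\omega=0$ otherwise. Finally, set

$$
\overline w=4^{-N}\sum_\omega w_\omega,\qquad
\varphi=\frac{4^{-N}\sum_\omega w_\omega H_\omega}{\max(\overline w,\vartheta)} .
$$

These expressions contain only factors $z(Y_s,Y_t)^{\pm1}$ with $s\ne t$ and $s,t\le r-1$. Indeed, the $R_j$ are disjoint, and $g_\omega$ omits the indices in $R$. They therefore define a periodic function $\varphi$ of an arbitrary array $\boldsymbol h$, and $|\varphi|\le2^m$.

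Each term of (2.2) is, up to sign, an average of products of at most $CN^2$ such factors. Each $w_\omega$ is $(N/\varepsilon)$-Lipschitz. Hence the Lipschitz constant of $\varphi$ is at most $CN^22^m\vartheta^{-2}\le e^{Cm}$.

Since $F$ is symmetric, expanding a product of differences gives, for admissible $\omega$,

$$
\mathrm E(H_\omega\mid Y_1,\dots,Y_{2N})=Z-\Phi\Delta_\omega,\qquad
\Delta_\omega=\int F\,d\Big(\bigotimes_{j=1}^m(\nu_0-\nu_j)\otimes\nu_0^{\otimes(N-m)}\Big).
$$

Consequently,

$$
\big|\mathrm E\varphi-\mathrm Ee^{i\Sigma_r}\big|\le
\vartheta^{-1}\max_{\omega\text{ admissible}}\mathrm E\big(w_\omega|\Delta_\omega|\big)
+\mathrm E\big(|Z|\,\mathbf 1\{\overline w<\vartheta\}\big). \tag{2.3}
$$

*Step 2: The first term of (2.3).* Condition on $(Y_s)_{s\in V}$ and apply Hoeffding's inequality [8] to real and imaginary parts. This gives

$$
\Pr(|\widehat\gamma_\omega-\gamma_\omega|>\varepsilon)\le\beta:=4e^{-N\varepsilon^2/4}\le4e^{-10bm}. \tag{2.4}
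$$

On the event $\{w_\omega>0,\ |\widehat\gamma_\omega-\gamma_\omega|\le\varepsilon\}$ we have $|\gamma_\omega|\ge1-7\varepsilon$, and so

$$
\|g-\widehat\gamma_\omega g_\omega\|^2=1-|\gamma_\omega|^2+|\gamma_\omega-\widehat\gamma_\omega|^2\le16\varepsilon .
$$

Write

$$
\nu_0-\nu_j=(g-\widehat\gamma_\omega g_\omega)P+\widehat\gamma_\omega g_\omega(P-\widehat P_j).
$$

For $S\subset\{1,\dots,m\}$, define a function of the variables $(y_j)_{j\notin S}$ by

$$
f_S=\int F(y_1,\dots,y_N)\prod_{j\in S}g_\omega(y_j)\,(P-\widehat P_j)(dy_j).
$$

On the same event, expansion of $\Delta_\omega$ and the Cauchy–Schwarz inequality yield

$$
|\Delta_\omega|\le\sum_S(4\sqrt\varepsilon)^{m-|S|}\,\|f_S\| .
$$

Now condition on the observations outside $R$. Then $F\prod_{j\in S}g_\omega(y_j)$ is a fixed function of modulus one, and the $\widehat P_j$ are independent empirical distributions. Apply the inequality

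$$
\mathrm E\Big|\int u\,d(P-\widehat P_j)\Big|^2\le\kappa^{-1}\int|u|^2\,dP
$$

successively in the variables indexed by $S$. We obtain $\mathrm E\|f_S\|^2\le\kappa^{-|S|}$. Since always $|\Delta_\omega|\le2^m$,

$$
\mathrm E\big(w_\omega|\Delta_\omega|\big)\le(4\sqrt\varepsilon+\kappa^{-1/2})^m+2^m\beta\le5e^{-9bm}.
$$

The first term of (2.3) is therefore at most $5e^{-bm}$.

*Step 3: A small-ball estimate.* For $I\subset\{1,\dots,2N\}$ with $|I|=N$, let

$$
\rho_I=4^{-N}\#\big\{(U,U'):\ U,U'\subset I,\ |\langle z_U,z_{U'}\rangle|\ge1-4\varepsilon\big\}.
$$

Let $\mathcal E=\{\rho_V<3\vartheta\}$, an event that depends only on $(Y_s)_{s\in V}$. We claim that, for every fixed unit vector $u\in L^2(P)$,

$$
\Pr\big(\mathcal E,\ |\langle z_V,u\rangle|\ge1-\varepsilon\big)\le(2N+1)\sqrt{3\vartheta}. \tag{2.5}
$$

Call a set $I$ of any size *close* if $|\langle z_I,u\rangle|\ge1-\varepsilon$. By exchangeability, the left side of (2.5) equals

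$$
\binom{2N}N^{-1}\mathrm E\,\#\{I:\ |I|=N,\ \rho_I<3\vartheta,\ I\text{ is close}\}.
$$

Fix a realization for which this count is positive. Choose $I_0$ with $|I_0|=N$ and $\rho_{I_0}<3\vartheta$, and let $J$ be a subset of its complement. If $U,U'\subset I_0$ and both $U\cup J$ and $U'\cup J$ are close, decomposition along $u$ gives

$$
|\langle z_U,z_{U'}\rangle|=|\langle z_{U\cup J},z_{U'\cup J}\rangle|\ge2(1-\varepsilon)^2-1\ge1-4\varepsilon .
$$

Thus, for each $J$, at most $2^N\sqrt{3\vartheta}$ sets $U\cup J$ are close. There are $2^N$ choices of $J$, so there are at most $4^N\sqrt{3\vartheta}$ close sets in all. Since $\binom{2N}N\ge4^N/(2N+1)$, this proves (2.5).

*Step 4: The second term of (2.3).* Condition on $(Y_s)_{s\in W}$. The function $\psi=Fz_W^{\otimes N}$ is then fixed and has modulus one. There is a function $\sigma$ of $(Y_s)_{s\in V}$ with $|\sigma|=\mathbf 1_{\mathcal E}$ such that

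$$
|Z|\mathbf 1_{\mathcal E}=\sigma\int\psi\,z_V^{\otimes N}\,dP^{\otimes N}.
$$

By the Cauchy–Schwarz inequality, the conditional expectation of this quantity is at most $\|\mathrm E(\sigma z_V^{\otimes N})\|$. Let $(\widetilde\sigma,\widetilde z_V)$ be a conditionally independent copy of $(\sigma,z_V)$. Using (2.5) with $u=\widetilde z_V$, we obtain

$$
\|\mathrm E(\sigma z_V^{\otimes N})\|^2
=\mathrm E\big(\sigma\overline{\widetilde\sigma}\,\langle z_V,\widetilde z_V\rangle^N\big)
\le e^{-\varepsilon N}+(2N+1)\sqrt{3\vartheta}\le Ce^{-2bm}.
$$

Hence $\mathrm E(|Z|\mathbf 1_{\mathcal E})\le Ce^{-bm}$.

It remains to compare $\{\overline w<\vartheta\}$ with $\mathcal E$. For a uniformly chosen $\omega$, the size $|R|$ is binomial with parameters $N$ and $1/4$. By Hoeffding's inequality, the fraction of inadmissible pairs is at most $e^{-N/32}\le\vartheta$. Let $\rho'$ be the fraction of pairs with $|\widehat\gamma_\omega-\gamma_\omega|>\varepsilon$. Then $\overline w\ge\rho_V-\vartheta-\rho'$, so

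$$
\{\overline w<\vartheta\}\subset\mathcal E\cup\{\rho'>\vartheta\}.
$$

By (2.4) and Markov's inequality, $\Pr(\rho'>\vartheta)\le\beta/\vartheta\le4e^{-2bm}$. As $|Z|\le1$, the second term of (2.3) is at most $Ce^{-bm}$. $\square$

Ordinary Fourier inversion does not turn Lemma 1 into a uniform statement about distribution functions, because $\Sigma_r$ may have atoms and may vary on arbitrarily many scales. We use an algebraic form of inversion. For a trigonometric polynomial $f(\theta)=\sum_{\lambda\in\mathbb Z^d}c_\lambda e^{i\lambda^\top\theta}$ and $v\in\mathbb R^d$, put

$$
\Pi_vf=\sum_{\lambda:\ \lambda^\top v<0}c_\lambda .
$$

The next lemma combines the Lebesgue constant bound with the classical argument for integer weights of threshold functions; see Muroga et al. [11].

**Lemma 2.** *Suppose that all frequencies of $f$ lie in $\{-\ell,\dots,\ell\}^d$, where $\ell\ge1$. Then, for every $v$ and an absolute constant $C$,*

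$$
|\Pi_vf|\le Cd\log(2d\ell)\,\sup|f| .
$$

*Proof.* For each $\lambda\in\{-\ell,\dots,\ell\}^d$, impose on $w\in\mathbb R^d$ the constraint $\lambda^\top w\ge1$, $\lambda^\top w=0$ or $\lambda^\top w\le-1$, according as $\lambda^\top v$ is positive, zero or negative. A positive multiple of $v$ is feasible. The constraint vectors span $\mathbb R^d$, so the feasible polyhedron has a vertex.

This vertex solves a nonsingular $d\times d$ integer system whose entries are bounded by $\ell$. Multiply it by the absolute value of the determinant. By Cramer's rule we obtain an integer vector $w$ with $\max_j|w_j|\le(d\ell)^d$ such that $\lambda^\top w$ and $\lambda^\top v$ have the same sign for all the above $\lambda$.

The function $t\mapsto f(tw)$ is a trigonometric polynomial of degree at most $\ell'=(d\ell)^{d+1}$, and

$$
\Pi_vf=\frac1{2\pi}\int_{-\pi}^{\pi}f(tw)\sum_{j=1}^{\ell'}e^{ijt}\,dt .
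$$

The sum has modulus at most $\min(\ell',\pi/|t|)$. Integration proves the lemma. $\square$

**Theorem 1.** *For each $a\ge1$ there are an integer $K\ge3$ and a constant $C$ with the following property. For every integer $m\ge1$ and $r=Km$, there is a Borel function $T:\mathbb R^{\binom{r-1}2}\to\mathbb R$ such that $|T|\le C3^m$ and*

$$
\big|\mathrm ET(\boldsymbol h)-\Pr(\Sigma_r<0)\big|\le Ce^{-am}\qquad\text{for all }P\text{ and }h .
$$

*Proof.* Constants $C$ depend only on $a$. Take $\varphi$ from Lemma 1 with $b=3a+5$, and put $d=\binom{r-1}2$. Convolve $\varphi$ in every variable with the Fejér kernel of degree $\ell$. This kernel is a probability density whose first absolute moment is $O(\ell^{-1/2})$. The resulting trigonometric polynomial $\varphi_1$ therefore satisfies

$$
|\varphi_1|\le2^m,\qquad|\varphi_1-\varphi|\le Cd\,e^{Cm}\ell^{-1/2}.
$$

Choose $\ell$ with $\log\ell\le Cm$ so that the last bound is at most $e^{-bm}$. Define

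$$
T(v)=\operatorname{Re}\Pi_v\varphi_1 .
$$

Lemma 2 gives $|T|\le Cm^32^m\le C3^m$.

We first bound the bias on a finite space. Let $J=\lceil e^{(a+2)m}\rceil$, and let $I_1,\dots,I_r$ be iid uniform on $\{1,\dots,J\}$. For a real symmetric $J\times J$ matrix $\theta$, put

$$
\Psi(\theta)=\mathrm E\Big[\varphi_1\big((\theta_{I_sI_t})_{s<t\le r-1}\big)-\exp\Big(i\sum_{s<t\le r}\theta_{I_sI_t}\Big)\Big].
$$

This is a trigonometric polynomial in $J(J+1)/2$ variables, of degree at most $r^2\ell$ in each. Every $\theta$ is a kernel on $\{1,\dots,J\}$, so Lemma 1 gives $\sup|\Psi|\le Ce^{-bm}$.

For a symmetric matrix $v$, the linear functional $\Pi_v$ sends the character $\theta\mapsto\exp(i\sum\lambda_{st}\theta_{I_sI_t})$ to $\mathbf 1\{\sum\lambda_{st}v_{I_sI_t}<0\}$. Hence $\operatorname{Re}\Pi_v\Psi=\mathrm E\xi(v)$, where

$$
\xi(v)=T\big((v_{I_sI_t})_{s<t\le r-1}\big)-\mathbf 1\Big\{\sum_{s<t\le r}v_{I_sI_t}<0\Big\}.
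$$

By Lemma 2, uniformly in $v$,

$$
|\mathrm E\xi(v)|\le CJ^2m\,e^{-bm}\le Ce^{-am}. \tag{2.6}
$$

For general $P$ and $h$, take $Y'_1,\dots,Y'_J$ iid from $P$, independently of the $I_s$, and set $v_{jl}=h(Y'_j,Y'_l)$. Inequality (2.6) remains valid after averaging over $v$. Conditionally on the $I_s$ being distinct, the expectation of $\xi(v)$ is exactly $\mathrm ET(\boldsymbol h)-\Pr(\Sigma_r<0)$. The indices fail to be distinct with probability at most $r^2/J$. The conditional and unconditional expectations therefore differ by at most $C3^mr^2/J\le Ce^{-am}$. $\square$

### 2.3. The estimator of misclassification probability

Fix $a\ge1$, and take $K$ and $T$ from Theorem 1 for an $m\ge1$ with $r=Km\le n$. In class $k$ we use $X_{kr}$ as a test point and absorb the observations with index greater than $r$ into the kernel. For a point $x$ and a threshold $\tau\in\mathbb R$, let

$$
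\begin{aligned}
h_{k,x,\tau}(y,y')={}&h_k(x;y,y')+\frac1{r-1}\sum_{t>r}\big\{h_k(x;y,X_{kt})+h_k(x;y',X_{kt})\big\}\\
&+\binom r2^{-1}\Big\{\sum_{r<s<t}h_k(x;X_{ks},X_{kt})-\tau\Big\}.
\end{aligned}
$$

Then $\sum_{s<t\le r}h_{k,x,\tau}(X_{ks},X_{kt})=D_k(x)-\tau$. Put

$$
T_k(x,\tau)=1-T\Big(\big(h_{k,x,\tau}(X_{ks},X_{kt})\big)_{s<t\le r-1}\Big),\qquad
\tau_k(x)=\min_{j\ne k}D_j(x).
$$

Neither of these two functions involves $X_{kr}$. Our estimator is

$$
\widehat L=\frac1q\sum_{k=1}^q\widehat L_k,\qquad \widehat L_k=T_k\big(X_{kr},\tau_k(X_{kr})\big). \tag{2.7}
$$

**Theorem 2.** *For any scores of the form (2.1) and any $P_1,\dots,P_q$, the estimator (2.7) satisfies*

$$
\max_k|\mathrm E\widehat L_k-e_k|\le Ce^{-am},\qquad
\mathrm E(\widehat L-L)^2\le C\Big(\frac{9^m}q+e^{-2am}\Big), \tag{2.8}
$$

*where $C$ depends only on $a$. Consequently, for each $\eta\in(0,1)$ and all $n,q\ge2$, there is an estimator such that*

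$$
\sup_{P_1,\dots,P_q}\mathrm E(\widehat L-L)^2\le C_\eta\big(q^{-1+\eta}+e^{-c_\eta n}\big), \tag{2.9}
$$

*where $c_\eta,C_\eta>0$ depend only on $\eta$.*

*Proof.* Let $\xi_k=\widehat L_k-L_k$, and let $\mathrm E_k$ denote expectation over the $k$-th sample with the other samples fixed. Theorem 1, applied conditionally on $(X_{kt})_{t>r}$, gives

$$
\big|\mathrm ET_k(x,\tau)-\Pr(D_k(x)\ge\tau)\big|\le Ce^{-am}\qquad\text{for all }x,\tau .
$$

The function $\tau_k$ does not depend on the $k$-th sample, and $X_{kr}$ is independent of $(T_k,\tau_k)$. Putting $\tau=\tau_k(x)$ and integrating with respect to $P_k(dx)$, we obtain

$$
|\mathrm E_k\xi_k|\le Ce^{-am}. \tag{2.10}
$$

This proves the first inequality in (2.8).

The $\xi_k$ are dependent, since each involves all the samples. We adapt the covariance argument of [4, 13], with whole classes in place of observations. The operators $Q_k=\mathrm{Id}-\mathrm E_k$ are commuting orthogonal projections on square-integrable random variables. Therefore

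$$
\mathrm E\{(Q_j\xi_j)(Q_k\xi_k)\}=\mathrm E\{(Q_jQ_k\xi_j)(Q_jQ_k\xi_k)\}
\le\tfrac12\mathrm E(Q_k\xi_j)^2+\tfrac12\mathrm E(Q_j\xi_k)^2,
$$

and

$$
\mathrm E\Big(\sum_kQ_k\xi_k\Big)^2\le\sum_k\sum_j\mathrm E(Q_j\xi_k)^2 . \tag{2.11}
$$

Let $B=1+\sup|T|\le C3^m$, so that $|T_k|\le B$ and $|\xi_k|\le2B$. We show that the inner sum in (2.11) is at most $13B^2$. This is clear for $q=2$, so let $q\ge3$ and fix $k$.

For $j\ne k$, let $\xi_k^{(j)}$ be obtained from $\xi_k$ by removing class $j$ from the minimum defining $\tau_k$, in both $\widehat L_k$ and $L_k$. This variable does not depend on the $j$-th sample, so

$$
\mathrm E(Q_j\xi_k)^2\le\mathrm E(\xi_k-\xi_k^{(j)})^2 .
$$

The removal changes $\tau_k(x)$ only on the set

$$
A_j=\Big\{x:\ D_j(x)<\min_{l\notin\{j,k\}}D_l(x)\Big\}.
$$

The sets $A_j$, $j\ne k$, are disjoint. Hence

$$
\sum_{j\ne k}|\xi_k-\xi_k^{(j)}|\le\sum_{j\ne k}\big\{2B\,\mathbf 1\{X_{kr}\in A_j\}+P_k(A_j)\big\}\le3B .
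$$

The terms with $j\ne k$ thus contribute at most $9B^2$, and the term $j=k$ contributes at most $4B^2$.

Since $\xi_k=Q_k\xi_k+\mathrm E_k\xi_k$, inequalities (2.10) and (2.11) give

$$
\mathrm E(\widehat L-L)^2\le\frac{26B^2}q+Ce^{-2am}.
$$

This completes the proof of (2.8).

For (2.9), choose $a=(\log3)/\eta$. If $n<K$, use the constant estimator $1/2$ and enlarge $C_\eta$. Otherwise take

$$
m=\min\Big\{\Big\lfloor\frac nK\Big\rfloor,\ \Big\lceil\frac{\eta\log q}{\log9}\Big\rceil\Big\}.
$$

Then $9^m\le9q^\eta$ and $e^{-2am}\le q^{-1}+e^{2a}e^{-2an/K}$. $\square$

## §3. Optimality and comparison with cross-validation

We return to the classifier (1.1), with $n_1=\dots=n_q=n\ge3$. Our examples are supported on one coordinate axis, so they apply in every dimension.

Let $q_0=\lfloor q/2\rfloor\ge q/3$. For $\alpha\in(0,1)$ and $u_1,\dots,u_{q_0}\in[0,1]$, consider

$$
P_{2j-1}=u_j\delta_{10j}+(1-u_j)\delta_{10j+1},\qquad P_{2j}=\delta_{10j-\alpha}\qquad(1\le j\le q_0), \tag{3.1}
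$$

with $P_q=\delta_0$ if $q$ is odd. Train the rule on any subsamples with at least two observations per class.

At a support point of the $j$-th pair, the two scores of that pair are at most $4$, and all other scores are at least $64$. Moreover,

$$
D_{2j-1}(10j+1)\le1<D_{2j}(10j+1),\qquad D_{2j}(10j-\alpha)=0<D_{2j-1}(10j-\alpha).
$$

The extra class, if present, is always classified correctly. Thus only the points $10j$ can be misclassified. Suppose that the subsample of class $2j-1$ has size $n'$ and contains $B'$ copies of $10j+1$. By (1.1), the point $10j$ is misclassified exactly when

$$
B'(B'-1)\ge\alpha^2n'(n'-1). \tag{3.2}
$$

Write $B_j$ for the number of copies in the full sample. It is binomial with parameters $n$ and $1-u_j$.

The exponential term below comes from the standard method of priors with matching moments; see Lepski et al. [10].

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n\ge3$, $q\ge2$ and $p\ge1$,*

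$$
\mathcal M(n,q,p)\ge c\Big(\frac1{nq}+16^{-n}\Big).
$$

*Moreover, every estimator of $e_1$ has absolute bias at least $4^{-n}$ for some $P_1,\dots,P_q$.*

*Proof.* Take $\alpha^2=1/\{n(n-1)\}$. By (3.2),

$$
L=\frac1q\sum_{j=1}^{q_0}u_j\mathbf 1\{B_j\ge2\},\qquad e_{2j-1}=u_j-nu_j^n+(n-1)u_j^{n+1}.
$$

Consider the nodes $t_l=\{1+\cos(l\pi/(n+1))\}/2$, $0\le l\le n+1$. The divided-difference weights $\prod_{l'\ne l}(t_l-t_{l'})^{-1}$ have signs $(-1)^l$ and annihilate all polynomials of degree at most $n$. Their normalized positive and negative parts are therefore probability measures $\sigma_0,\sigma_1$ with the same first $n$ moments. The monic Chebyshev polynomial of degree $n+1$ on $[0,1]$ equals $(-1)^l2^{-2n-1}$ at $t_l$. Hence the moments of order $n+1$ differ by $4^{-n}$.

Draw the $u_j$ independently from $\sigma_0$, or independently from $\sigma_1$. The training data have the same marginal distribution in the two cases, so every estimator has the same mean. The two means of $e_1$ differ by $(n-1)4^{-n}\ge2\cdot4^{-n}$, which proves the assertion on bias. The two means of $L$ differ by at least $(2/3)4^{-n}$. By Jensen's inequality, $\mathcal M(n,q,p)\ge16^{-n}/9$.

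For the other term, let all $u_j$ equal a common value $u\in\{1/4,\,1/4+\delta\}$, where $\delta=(100\sqrt{nq})^{-1}$. Then $L=uM$, where

$$
M=q^{-1}\#\{j:B_j\ge2\}\in[0,1]
$$

is observed. Under $u=1/4$ we have $\mathrm EM\ge\frac13(\frac34)^2=\frac3{16}$.

Let $f_0,f_1$ be the probability functions of the data under the two values of $u$. The Kullback–Leibler divergence of $f_1$ from $f_0$ is at most $16nq_0\delta^2/3$. By Pinsker's inequality, their total variation distance is at most $1/50$. The sum of the two MSEs of any estimator is consequently at least

$$
\frac{\delta^2}2\sum\min(f_0,f_1)M^2\ge\frac{\delta^2}2\Big(\frac9{256}-\frac1{50}\Big).
$$

This is a positive multiple of $1/(nq)$. Combining the two lower bounds proves the theorem. $\square$

Theorems 2 and 3 prove (1.2). They also have the following consequences.

**Corollary 1.** *For the classifier (1.1) with equal sample sizes $n\ge3$, the following hold uniformly in $p$.*

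1. *If $n\le q$, then $\log\{1/\mathcal M(n,q,p)\}$ lies between two positive absolute multiples of $\min(n,\log q)$.*
2. *If $q\to\infty$, $n/\log q\to\infty$ and $n=q^{o(1)}$, then $\mathcal M(n,q,p)=(nq)^{-1+o(1)}$. If instead $n=o(\log q)$, then $\mathcal M(n,q,p)=q^{-o(1)}$.*
3. *For every $q\ge2$, the smallest worst-case absolute bias of an estimator of $e_k$ lies between $4^{-n}$ and $Ce^{-cn}$, for absolute constants $c,C>0$.*

*Proof.* For the first assertion, use (1.2) with $\eta=1/2$ and the trivial bound $\mathcal M\le1/4$. For the second, use (1.2) with arbitrarily small $\eta$. For the third, use Theorem 3 and the first inequality of (2.8) with $a=1$ and $m=\lfloor n/K\rfloor$. A constant estimator suffices if $n<K$. $\square$

We next consider cross-validation. Delete some training observations, leaving at least two in each class. Retrain (1.1), and record the class allocated to each deleted observation, identified by its index. Call any function of such records, over any collection of deletions, a *cross-validation estimator*. This includes leave-one-out, stratified $k$-fold and hold-out estimators, as well as all extrapolations of the resulting error rates to the full sample size.

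**Theorem 4.** *For all $n\ge3$, $q\ge2$ and $p\ge1$, every cross-validation estimator $\widehat L_{\mathrm{CV}}$ satisfies*

$$
\sup_{P_1,\dots,P_q}|\mathrm E(\widehat L_{\mathrm{CV}}-L)|\ge10^{-2},\qquad
\sup_{P_1,\dots,P_q}\mathrm E(\widehat L_{\mathrm{CV}}-L)^2\ge10^{-4}.
$$

*Proof.* In (3.1), take $u_j=1-2/n$ and compare

$$
\alpha^2=\frac1{n(n-1)}\qquad\text{with}\qquad\alpha^2=\frac2{(n-1)^2}.
$$

If an observation of class $2j-1$ has been deleted, then $n'\le n-1$. For both values of $\alpha$, the right side of (3.2) then lies in $(0,2)$. A deleted point $10j$ is therefore allocated to class $2j$ if $B'\ge2$, and to class $2j-1$ otherwise. All other deleted points are classified correctly. The records thus have the same joint distribution for the two values of $\alpha$.

With the full sample, (3.2) means $B_j\ge2$ for the first value and $B_j\ge3$ for the second. The two means of $L$ differ by

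$$
\frac{q_0}q\Big(1-\frac2n\Big)\Pr(B_1=2)\ \ge\ \frac19\cdot2\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)^{n-2}\ \ge\ \frac4{27e^2}>0.02 .
$$

One of the two absolute biases is therefore at least $0.01$, and the MSE bound follows. $\square$

**Remark 1.** The conditional target $L$ in (2.9) cannot be replaced by $\mathrm E(L)=q^{-1}\sum_ke_k$. To see this, take $P_1=(1-u)\delta_0+u\delta_{nq}$ and $P_k=\delta_k$ for $k\ge2$.

If $u=0$, there are no errors. If $u=1/n$, then with probability at least $1/e$ exactly one observation equals $nq$. On that event, $D_1(k)=k(k-2q)<0=D_k(k)$ for all $k\ge2$. Hence $\mathrm E(L)\ge1/(2e)$. However, with probability at least $1/4$ the data coincide with those for $u=0$. The minimax MSE for $\mathrm E(L)$ is therefore bounded away from zero for all $n\ge3$ and $q\ge2$.

## §4. Conclusion

For the Euclidean distance classifier, and for every rule with pairwise scores (2.1), the average conditional misclassification probability can be estimated with MSE $O(q^{-1+\eta})$ once each class has at least a constant multiple of $\log q$ observations. The constants depend only on $\eta$, and the distributions and the dimension are arbitrary. For the Euclidean distance classifier this logarithmic order is necessary, while cross-validation is not uniformly consistent at any sample size.

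Three questions remain. We have not determined the best constant in the exponential term of (1.2), or whether the factor $q^\eta$ can be removed. When $n$ grows as a power of $q$ or faster, our upper bound does not recover the factor $1/n$ in the lower bound. Finally, the estimator involves sums over very many subsamples and frequencies, and we have not developed a version suitable for numerical use.
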